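# A Greedy Proof of the Approximation Theorem for Maximum Non-Clashing Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Maximum Non-Clashing Teaching, each target receives at most $k$ labeled examples, and the goal is to separate as many target pairs as possible. Anonymous (2027) proved that, for $1\le r\le k$ and $q=\lceil k/r\rceil$, the ratio $1-(1-1/(2q))^{2q}$ is achievable deterministically in time $|\mathcal X|^{O(r)}\,\mathrm{poly}(|\mathcal C|,k)$. That proof solves a configuration linear program, rounds it at random, and derandomizes the rounding. We give a proof with none of these three steps. We repeat a greedy pass, maintain one running average per target pair, and keep the best pass. The analysis completes a square and telescopes a sum. It gives the exact ratio in the positive, unrestricted, and weighted settings.

## 1 Introduction

Machine teaching studies how few labeled examples a well-informed teacher needs in order to convey a target to a learner (Goldman and Kearns, 1995). The non-clashing model requires that, for any two targets, some example shown for one of them is labeled differently by the other (Kirkpatrick et al., 2019). A budget of $k$ examples per target may be too small for this. Anonymous (2027) therefore introduced Maximum Non-Clashing Teaching (MNCT), which maximizes the number of pairs meeting the requirement, and its restriction MNCT$^+$ to positive examples.

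The main result of that paper, its Theorem 4.3, is a deterministic approximation for both problems with ratio
$$\rho_q=1-\Big(1-\frac1{2q}\Big)^{2q},\qquad q=\lceil k/r\rceil,$$
in time polynomial for each fixed $r$. Its Remark 4.5 extends the result to weighted pairs. We reprove both statements from first principles.

The idea is to let the targets choose greedily, one after another. An early target may waste its budget on a pair that a later target could have handled. We therefore repeat the pass, and discount each pair for its earlier target according to how often that target has recently separated it.

For an example, take $C_1=\{u,v\}$, $C_2=\{u,z\}$, and $C_3=\{v\}$, with one positive example per target. Initially $C_1$ is indifferent between $u$ and $v$. If it selects $v$, it separates itself from $C_2$, and the pair $\{C_1,C_3\}$ is lost. In the next pass $\{C_1,C_2\}$ is discounted, so $C_1$ selects $u$. Then $C_2$ selects $z$, and all three pairs are separated.

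### 1.1 Related Work

The only earlier proof of the theorem that we know is that of Anonymous (2027). It follows the LP-rounding analyses for satisfiability and coverage (Goemans and Williamson, 1994; Ageev and Sviridenko, 2004), and it depends on the polynomial-time solvability of linear programs (Khachiyan, 1979). We retain its division of the budget into $q$ slots, and its observation that only two targets can act on any pair.

Coverage can also be approximated without an LP, by local search (Filmus and Ward, 2012) or by a Poisson process of swaps (Ganz Rozenman et al., 2026). These methods aim at the general ratio $1-1/e$, which is below $\rho_q$. For coverage under a cardinality constraint, Fahrbach et al. (2026) replace the LP solver by a gradient method, while keeping a rounding phase and losing an $\varepsilon$.

The closest precedent for our argument is the two-bidder auction protocol of Braverman et al. (2018, Section 4). Their first bidder chooses $\ell$ sets maximizing $\sum_e(d_e-d_e^2/2)$, where $d_e$ is the fraction of the sets containing item $e$. She receives one of these sets at random, and the second bidder receives the remaining items. This gives ratio $3/4-1/\ell$. Our reward $1-d_e$ is the derivative of their objective, and our unequal treatment of the two targets in a pair follows theirs. Here there are many targets, each may play both roles, and the algorithm is deterministic.

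The other ingredients are classical. A pass without discounts is the locally greedy algorithm of Fisher et al. (1978), and a constant discount of $1/2$ corresponds to the rule of Johnson (1974) for two-literal clauses. Our potential is the squared distance used to analyze the perceptron and online gradient descent (Novikoff, 1962; Zinkevich, 2003). The recursion over slots is that of Nemhauser et al. (1978). Young (1995) showed how greedy algorithms can replace LP rounding for packing and covering, and Alexa (2020) used repeated reweighted greedy runs as a set cover heuristic.

### 1.2 Our Contributions

Our contribution is an inequality for a single greedy pass (Lemma 3.1). It shows that a pass of low value reveals a direction in which the discounts approach a fixed, unknown vector. They cannot keep approaching it indefinitely, so some pass has high value (Lemma 4.1). The theorem follows by applying this once per slot. The only outside fact used is the inequality of arithmetic and geometric means. Table 1 compares the two proofs.

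*Table 1: The two proofs.*

| | Anonymous (2027) | This paper |
|---|---|---|
| Optimization step | Solve a configuration LP | Pick the best set from a list |
| Imported algorithm | Polynomial-time LP solver | None |
| Obtaining a teaching map | Randomized rounding | Every pass is integral |
| Obtaining determinism | Conditional expectations | No randomness is used |

The resulting ratio equals $\rho_q$ when $r$ divides $k$ and is strictly larger otherwise. The whole unweighted proof is in Sections 3 and 4. The weighted statement, marked "\*", needs one small change, which is given in the appendix.

## 2 Preliminaries and Problem Definition

The input consists of a finite example set $\mathcal X$, explicitly listed distinct targets $\mathcal C=\{C_1,\dots,C_m\}$ with $C_i\subseteq\mathcal X$, and an integer $k\ge1$. The examples available to $C$ are $A(C)=C$ in the positive version and $A(C)=\mathcal X$ in the unrestricted version.

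A set of examples *separates* a pair $\{C,C'\}$ if it meets $C\triangle C'$. For a pair $\{C_i,C_j\}$ with $i<j$, we call $C_i$ its *first* target and $C_j$ its *second*.

**Definition 2.1 (MNCT and MNCT$^+$).** A *teaching map* $T$ gives each target $C$ a set $T(C)\subseteq A(C)$ of size at most $k$. It separates $\{C,C'\}$ if $T(C)\cup T(C')$ does. The task is to maximize the number $\mathrm{sep}(T)$ of separated pairs.

In the weighted variants, each pair $e$ has a rational weight $w_e\ge0$, and the task is to maximize the total separated weight. Throughout, $T^*$ is a fixed optimal map and $\mathrm{OPT}$ is its value.

## 3 A Basic Greedy Pass

Fix a set $U$ of target pairs and an integer capacity $1\le\kappa\le k$. Put
$$t=\kappa/k,\qquad \gamma=t-t^2/4 .$$

### 3.1 Discounted rewards

A *pass* takes a discount $d_e\in[0,1]$ for each $e\in U$. For $i=1,\dots,m$ in order, target $C_i$ selects a set $S_i\subseteq A(C_i)$ of size at most $\kappa$ that maximizes its total reward. For each pair $e\in U$ that contains $C_i$ and is separated by $S_i$, it earns
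$$1-d_e\ \text{ if it is first in } e,\qquad\quad 1-a_e\ \text{ if it is second in } e .$$
Here $a_e=1$ if the set selected by the first target of $e$ separates $e$, and $a_e=0$ otherwise. All rewards offered to a target are nonnegative and are known when it moves.

The *gain* $g$ of the pass is the number of pairs in $U$ separated by the map $C_i\mapsto S_i$. A separated pair pays $1-a_ed_e$ in total, and any other pair pays nothing. Hence
$$g=(\text{total reward})+\sum_{e\in U}a_ed_e. \tag{1}$$

### 3.2 Analysis of one pass

Let $O$ be the set of pairs in $U$ separated by $T^*$. For each $e\in O$, fix a target $C\in e$, called its *owner*, and an example in $T^*(C)$ that separates $e$, called its *witness*. Set
$$\theta_e=0\ \text{ if the owner is first},\qquad\quad \theta_e=t\ \text{ if the owner is second}.$$
These choices do not depend on the discounts and are used only in the analysis.

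**Lemma 3.1.** *Every pass satisfies*
$$g\ \ge\ \gamma|O|+\sum_{e\in O}(d_e-t/2)^2+\sum_{e\in O}(d_e-\theta_e)(a_e-d_e).$$

*Proof.* Let $p_e$ be the reward that $e\in O$ offers to its owner. Group the pairs owned by a target according to their witnesses. There are at most $k$ groups, so the $\kappa$ most rewarding groups (or all groups, if there are fewer) carry at least a fraction $t$ of the reward offered by these pairs. The target could select the corresponding witnesses, so its actual choice earns at least that much. Summing over the targets and using (1) gives
$$g\ \ge\ \sum_{e\in O}(tp_e+a_ed_e).$$
In both cases, $(p_e,\theta_e)=(1-d_e,0)$ and $(p_e,\theta_e)=(1-a_e,t)$, expanding the right-hand side below shows that
$$tp_e+a_ed_e=\gamma+(d_e-t/2)^2+(d_e-\theta_e)(a_e-d_e).\qquad\square$$

## 4 An Algorithm Based on Repeated Passes

If a pass gains less than $\gamma|O|$, then the last sum in Lemma 3.1 is negative. On the coordinates in $O$, a small step from $d$ toward $a$ then brings $d$ closer to $\theta$. The algorithm can take this step without knowing $O$ or $\theta$.

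### 4.1 Filling one slot

Let $N=2k^2m^2$.

> **Fill$(U,\kappa)$.** Start with $d=0$ and run $N^2$ passes, all with the same $U$ and $\kappa$. After each pass, replace $d$ by $d+(a-d)/N$. Return the sets $S_1,\dots,S_m$ of a pass with the largest gain.

Each update is a convex combination of $d$ and $a$, so the discounts stay in $[0,1]$.

**Lemma 4.1.** *The largest gain $G$ satisfies $G\ge\gamma|O|$.*

*Proof.* The potential $\Phi=\sum_{e\in O}(d_e-\theta_e)^2$ is initially at most $|O|$ and is never negative. By Lemma 3.1, each update changes it by
$$\frac2N\sum_{e\in O}(d_e-\theta_e)(a_e-d_e)+\frac1{N^2}\sum_{e\in O}(a_e-d_e)^2\ \le\ \frac2N\big(G-\gamma|O|\big)+\frac{|O|}{N^2}. \tag{2}$$
Summing over the $N^2$ updates gives $-|O|\le 2N(G-\gamma|O|)+|O|$. Since $|O|<m^2/2$,
$$G-\gamma|O|\ \ge\ -\frac{|O|}{N}\ >\ -\frac1{4k^2}.$$
The left-hand side is an integer multiple of $1/(4k^2)$, because $\gamma=(4k\kappa-\kappa^2)/(4k^2)$. It is therefore nonnegative. $\square$

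### 4.2 Filling all slots

Let $q=\lceil k/r\rceil$, and write $k=\kappa_1+\dots+\kappa_q$ with $\kappa_1=\dots=\kappa_{q-1}=r$ and $1\le\kappa_q\le r$. Start with all teaching sets empty. For $j=1,\dots,q$, let $U$ be the set of pairs not yet separated by $T$, call Fill$(U,\kappa_j)$, and add each returned set $S_i$ to $T(C_i)$.

**Theorem 4.2.** *For every finite concept class and all integers $1\le r\le k$, this deterministic algorithm for* MNCT *and* MNCT$^+$ *runs in time $|\mathcal X|^{O(r)}\,\mathrm{poly}(|\mathcal C|,k)$ and returns a teaching map with*
$$\mathrm{sep}(T)\ \ge\ \Big(1-\prod_{j=1}^q\Big(1-\frac{\kappa_j}{2k}\Big)^2\Big)\mathrm{OPT}\ \ge\ \rho_q\,\mathrm{OPT}.$$

*Proof.* The map is feasible because the capacities sum to $k$. At the start of slot $j$ we have $|O|\ge\mathrm{OPT}-\mathrm{sep}(T)$, and the slot increases $\mathrm{sep}(T)$ by $G\ge\gamma|O|$. Thus the gap $\mathrm{OPT}-\mathrm{sep}(T)$ shrinks to at most $1-\gamma=(1-\kappa_j/(2k))^2$ times its previous value. This proves the first inequality. The $q$ numbers $1-\kappa_j/(2k)$ have mean $1-1/(2q)$, so the AM–GM inequality gives the second.

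There are $qN^2$ passes. In each one, every target examines at most $|\mathcal X|^r+1$ sets, using $O(mr)$ operations per set. After $s\le N^2$ updates, the discounts are multiples of $N^{-s}$, so all numbers have $O(N^2\log N)$ bits. This gives the running time. $\square$

Taking $r=k$ leaves a single call to Fill.

**Corollary 4.3.** *For fixed $k$, the best of polynomially many greedy passes is a $3/4$-approximation for* MNCT *and* MNCT$^+$*, and it is found in polynomial time.*

With weights, only the integrality step at the end of Lemma 4.1 fails. The sum of squares in Lemma 3.1, which we have so far discarded, can take its place.

**Theorem 4.4 (\*).** *The ratios in Theorem 4.2 are also achieved deterministically for weighted* MNCT *and* MNCT$^+$*, in time $|\mathcal X|^{O(r)}\,\mathrm{poly}(|\mathcal C|,k,L)$, where $L$ is the bit length of the weights.*

## 5 Conclusion

The approximation theorem for Maximum Non-Clashing Teaching follows from one inequality for a greedy pass and one telescoping sum. The proof also explains the constant: spending a fraction $t$ of every budget shrinks the gap to the optimum by a factor $(1-t/2)^2$. We chose $N$ to keep the argument short, and we claim no speedup over LP solvers. Our guarantee compares with $\mathrm{OPT}$, as the original theorem does. The separate results of Anonymous (2027) on the integrality gap, hardness, and structured classes are outside the scope of this paper.

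## A Proof of Theorem 4.4

*Proof.* Multiply both rewards of each pair $e$ by $w_e$, measure gains by weight, and put $W=\sum_{e\in O}w_e$. The proof of Lemma 3.1, with each pair's term multiplied by $w_e$, gives
$$g\ \ge\ \gamma W+\sum_{e\in O}w_e(d_e-t/2)^2+\sum_{e\in O}w_e(d_e-\theta_e)(a_e-d_e). \tag{3}$$

In each slot, run Fill once for every $f\in U$ and $c\in\{0,t\}$, holding the single discount $d_f$ at $c$ throughout that run. Keep the best pass over all runs, and call its gain $G$. If $U$ is empty, select nothing.

We claim that $G\ge\gamma W$. This is trivial if $O$ is empty. Otherwise, consider the run in which $f$ is a heaviest pair of $O$ and $c=\theta_f$. The square belonging to $f$ in (3) is then always
$$\frac{w_ft^2}{4}\ \ge\ \frac{2W}{m^2}\cdot\frac1{4k^2}=\frac WN .$$
The pair $f$ contributes zero both to the last sum in (3) and to the potential $\Phi=\sum_{e\in O}w_e(d_e-\theta_e)^2$. Expanding the other coordinates as in (2), we find that each update changes $\Phi$ by at most
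$$\frac2N\Big(G-\gamma W-\frac WN\Big)+\frac W{N^2}=\frac2N(G-\gamma W)-\frac W{N^2}.$$
The potential is initially at most $W$ and is never negative. Summing over the $N^2$ updates gives $-W\le2N(G-\gamma W)-W$, which proves the claim.

The proof of Theorem 4.2 now applies with $W$ in place of $|O|$. The number of passes grows by a factor of at most $m^2$, and all numbers have bit length polynomial in $m$, $k$, and $L$. $\square$
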